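\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\Cupper{{\overline C}}
\def\Clower{{\underline C}}
\def\Vupper{{\overline V}}
\def\conv{{\mathrm{conv}}}

\begin{document}

\title{\bf Lower Bounds on Approximate Convex Hulls\\ for the Unit Commitment Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many inequalities in the original variables are needed to approximate the convex hull of one generator within a factor $\gamma$ in its above-minimum output. Let $T$ be the horizon, $L$ the minimum-up time, and $K$ the generation range divided by the ramp rate. The start-up/shut-down limit is less than one ramp step above the minimum output. Pan and Guan gave exact descriptions of linear size in two cases with $K\le2$, and of exponential size for one-sided ramping. We bound how far these results extend when approximation is allowed: 1) with two-sided ramping and a long enough horizon, each fixed $\gamma<2$ requires $e^{\Omega(\min\{K,L\})}$ inequalities, and each fixed $\gamma<3/2$ requires $e^{\Omega(K)}$ for every $L$; 2) when $L\ge6K+1$, the factor $2$ is attained by $O(KT)$ inequalities, so it is the exact threshold; and 3) with one-sided ramping, $T\ge2K$, and a start-up limit strictly above the minimum output, the optimal number for fixed $\gamma>1$ is $T\exp\bigl((1+o(1))(\ln^2K-\ln^2L)/(2\ln\beta)\bigr)$ as $K/L\to\infty$, where $(\beta-1)/\ln\beta=\gamma$.
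\end{abstract}

\section{Introduction}\label{sec:intro}

We use the model and notation of Pan and Guan \cite{pg17}. A generator with minimum-up time $L$ and minimum-down time $\ell$ is scheduled over $T>\max\{L,\ell\}$ periods. Its output bounds $\Clower,\Cupper$, ramp rate $V$, and start-up/shut-down limit $\Vupper$ satisfy $0\le\Clower\le\Vupper<\Clower+V\le\Cupper$. The variables $x_t$, $y_t$, and $u_t$ record the output, the online status, and a start-up. Write $[a,b]_\Z$ for the integers from $a$ to $b$, and let $Y$ be the polytope given by
\begin{subequations}\label{eq:Y}
\begin{align}
&\textstyle\sum_{i=t-L+1}^t u_i\le y_t, && t\in[L+1,T]_\Z,\label{eq:minup}\\
&\textstyle\sum_{i=t-\ell+1}^t u_i\le 1-y_{t-\ell}, && t\in[\ell+1,T]_\Z,\label{eq:mindn}\\
&u_t\ge0,\quad v_t:=u_t-y_t+y_{t-1}\ge0, && t\in[2,T]_\Z.
\end{align}
\end{subequations}
The set $P$ consists of all $(x,y,u)$ with $(y,u)\in Y$ binary, $\Clower y\le x\le\Cupper y$, and
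\begin{equation}\label{eq:ramp}
x_t-x_{t-1}\le Vy_{t-1}+\Vupper(1-y_{t-1}),\qquad x_{t-1}-x_t\le Vy_t+\Vupper(1-y_t),\qquad t\in[2,T]_\Z.
\end{equation}
Keeping only the first family in \eqref{eq:ramp} gives $P^U$, and keeping only the second gives $P^D$. Time reversal exchanges these two sets, so we treat only $P^U$. We put
\[
K=(\Cupper-\Clower)/V\ge1,\qquad \sigma=(\Vupper-\Clower)/V\in[0,1),\qquad p_t=(x_t-\Clower y_t)/V,
\]
and use the coordinates $(p,y,u)$ from now on.

In \cite{pg17}, $\conv(P)$ is described by $O(T)$ inequalities when $K=1$, and when $K=2$ and $\sigma=0$. For general $K$, $\conv(P^U)$ is described by families of size exponential in $K-L$. A modeler may hope that a small family remains nearly exact for large $K$. We measure this as follows.

For $\mathcal P\in\{P,P^U\}$ and $\gamma\ge1$, a \emph{$\gamma$-approximation} of $\mathcal P$ is a finite system of valid linear inequalities in $(p,y,u)$ such that every solution with $p\ge0$ and $(y,u)\in Y$ satisfies
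\[
(p/\gamma,\,y,\,u)\in\conv(\mathcal P).
\]
The resulting bound on any linear profit $c\cdot p-h(y,u)$ is then at most the true optimum of $\gamma c\cdot p-h(y,u)$. Let $N_\gamma(\mathcal P)$ be the least size of a $\gamma$-approximation. We place no restriction on supports or coefficients. Theorem~\ref{thm:exp} gives exponential lower bounds on $N_\gamma(P)$ for $\gamma<2$. Theorem~\ref{thm:two} shows that the constant $2$ is best possible when $L\ge6K+1$. Theorem~\ref{thm:quasi} determines $\ln(N_\gamma(P^U)/T)$ asymptotically when $\sigma>0$, $T\ge2K$, and $K/L\to\infty$.

The polytope $Y$ is integral \cite{rt}. Hulls for two or three periods and large families of facets are given in \cite{dkra,pg16,tpl}, and the trade-off between size and tightness is discussed in \cite{eawm}. With additional variables, exact formulations of polynomial size exist \cite{gpz,kow}. A large number of facets does not rule out a small approximation, and we know of no earlier lower bound on approximations of $\conv(P)$ or $\conv(P^U)$.

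The closest result is the superpolynomial bound of Faenza and Sanit\`a \cite{fs} for knapsack polytopes in their original space. Our count of sign vectors follows the approach of Dey, Iroume, and Molinaro \cite{dim} to a cube intersected with an $\ell_1$-ball. Two overlapping units that appear to share ramping capability are familiar from work on aggregation; see Duan and Li \cite{dl}. Randomly shifted geometric grids are a standard device, used for example in \cite{gk}. Our proofs do not assume the hull theorems of \cite{pg17}.

\section{Decomposition of $\conv(P)$ and $\conv(P^U)$ by Online Intervals}

Call $I=[a,b]_\Z\subseteq[1,T]_\Z$ \emph{admissible} if $a=1$, $b=T$, or $b-a+1\ge L$. Let $e_I\in Y$ be the vector $(y,u)$ of the schedule that is online exactly on $I$. Let $\hat I$ be the real interval $(a-\sigma,b+\sigma)$, with its left end moved to $-6K$ if $a=1$ and its right end moved to $T+6K$ if $b=T$. The feasible outputs on $I$ form the set
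\[
X_I=\{q\in\R^T:\ 0\le q_t\le w_I(t),\ |q_t-q_{t-1}|\le1\},\qquad w_I(t)=\min\{K,\operatorname{dist}(t,\R\setminus\hat I)\}.
\]
For $P^U$, the conditions are $0\le q_t\le w^U_I(t)$ and $q_t-q_{t-1}\le1$. Here $w_I^U$ vanishes off $I$. On $I$ it equals $K$ if $a=1$, and $\min\{K,\sigma+t-a\}$ otherwise. In both models, the feasible points are the sums $\sum_I(q^I,e_I)$ over the maximal online intervals of a feasible schedule, with each $q^I$ a feasible output on $I$.

We set $y_t=y_1$ and $u_t=0$ for $t\le1$, and define $z_t=y_t-\sum_{j=t-L+1}^tu_j$.

\begin{proposition}\label{prop:lifo}
Every $(y,u)\in Y$ is the mean of a random feasible schedule with the following property. Let $\lambda_I$ be the probability that $I$ is a maximal online interval. Let $M_t(i)$ be the sum of $\lambda_I$ over the intervals $I=[a,b]_\Z\ni t$ with $a=1$ or $a\le t-i$. Then
\begin{equation}\label{eq:M}
M_t(i)=y_t-\sum_{j=t-i+1}^tu_j\quad(0\le i\le L),\qquad M_t(L+j)=\min\{z_t,\dots,z_{t-j}\}\quad(j\ge0).
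\end{equation}
\end{proposition}

\begin{proof}
Put probability mass $y_1$ online in period $1$. In each later period $t$, shut down mass $v_t$ and start up mass $u_t$. The minimum-up and minimum-down times allow the masses
\[
y_{t-1}-\sum_{j=t-L+1}^{t-1}u_j=z_t+v_t
\qquad\text{and}\qquad
1-y_{t-1}-\sum_{j=t-\ell+1}^{t-1}v_j=1-y_{t-\ell}-\sum_{j=t-\ell+1}^{t-1}u_j
\]
to shut down and to start up, respectively. These suffice by \eqref{eq:minup} and \eqref{eq:mindn}. For $t\le L$ we use $z_t\ge z_{L+1}$, and for $t\le\ell$ we use \eqref{eq:mindn} at $\ell+1$.

Mass started in the last $L$ periods is still online, which gives the first formula. Among the mass allowed to shut down, always choose the most recently started part. Then $M_t(L+j)=\min\{z_t,M_{t-1}(L+j-1)\}$ for $j\ge1$, and the second formula follows by induction.
\end{proof}

For $j\in[2,T]_\Z$, let \emph{transition} $j$ be the real interval $(j-1,j)$. Transitions $1$ and $T+1$ are the rays $(-\infty,1)$ and $(T,\infty)$. We identify a set $S$ of transitions with its union, ignoring isolated points, and write $|S|$ for its length. A period $t$ is a \emph{peak} of $S$ if $S$ contains transition $t$ but not $t+1$. It is a \emph{valley} if $S$ contains $t+1$ but not $t$. With $p_0=p_{T+1}=0$, put
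\[
p(S)=\sum_{j\in S}(p_j-p_{j-1})=\sum_{t\text{ peak}}p_t-\sum_{t\text{ valley}}p_t.
\]

\begin{proposition}\label{prop:cut}
Let $(y,u)$ and $\lambda$ be as in Proposition~\ref{prop:lifo}. Then $(p,y,u)\in\conv(P)$ if every set $S$ of transitions satisfies
\begin{equation}\label{eq:cut}
p(S)\le\sum_I\lambda_I\min_Z\Bigl\{|S\triangle Z|+\sum_{t\text{ peak of }Z}w_I(t)\Bigr\},
\end{equation}
where $Z$ ranges over sets of transitions. The same holds for $P^U$, with $w_I^U$ in place of $w_I$ and with $Z\subseteq S$.
\end{proposition}

\begin{proof}
Form a network with a node $j$ of supply $p_j-p_{j-1}$ for each transition, and a node $(I,j)$ of supply zero whenever $\lambda_I>0$. Join $j$ and $(I,j)$ in both directions by arcs of capacity $\lambda_I$ times the length of transition $j$. Add arcs $(I,t)\to(I,t+1)$ of capacity $\lambda_Iw_I(t)$.

By Gale's theorem \cite{gale}, supplies with sum zero can be routed if no node set has supply exceeding the capacity of the arcs that leave it. This is condition \eqref{eq:cut}. Write the flow on $(I,t)\to(I,t+1)$ as $\lambda_Iq^I_t$. Then $q^I\in X_I$ and $p=\sum_I\lambda_Iq^I$. Using $q^I$ whenever $I$ occurs in the random schedule gives a random point of $P$ with mean $(p,y,u)$. For $P^U$, give the arcs $(I,j)\to j$ infinite capacity.
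\end{proof}

For the lower bounds, fix $\mathcal P$ and $\gamma$. For a family $\mathcal H$ of admissible intervals, let $\mathcal C_{\mathcal H}$ be the convex cone generated by the points $(q,e_I)\in\mathcal P$ with $I\in\mathcal H$. Let $\mathcal C\supseteq\conv(\mathcal P)$ be this cone for the family of all admissible intervals. Call $(p,y,u)$ a \emph{witness} if $p\ge0$, $(0,y,u)\in\mathcal C$, and $(p/\gamma,y,u)\notin\mathcal C$.

\begin{proposition}\label{prop:witness}
Suppose that $\zeta+\zeta'$ is a witness for every $\zeta'\in\mathcal C_{\mathcal H}$. Then every $\gamma$-approximation contains a homogeneous inequality that is violated by $\zeta$ and is tight on all of $\mathcal C_{\mathcal H}$.
\end{proposition}

\begin{proof}
Take $\zeta'$ in the relative interior of $\mathcal C_{\mathcal H}$. For large $\Lambda$, the point $\zeta+\Lambda\zeta'$ satisfies every homogeneous inequality of the system that is slack at $\zeta'$. The nonhomogeneous inequalities are slack at $0\in\mathcal P$. Hence a small positive multiple of $\zeta+\Lambda\zeta'$ satisfies them too, and it has $(y,u)\in Y$. This multiple is a witness, so it violates some inequality of the system. That inequality must be homogeneous and tight at $\zeta'$. It is therefore tight on $\mathcal C_{\mathcal H}$ and violated by $\zeta$.
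\end{proof}

\section{Approximate Descriptions of $\conv(P)$ and the Threshold at Factor Two}

In this section, we first construct exponentially many witnesses, of which any valid inequality can remove only a small fraction. We then give a matching factor for long minimum-up times.

\begin{proposition}\label{prop:signs}
Let $1\le r\le n$. Suppose that $d\cdot\xi\le d_0$ holds for all $\xi\in\{0,\pm1\}^n$ with exactly $r$ nonzero entries. Then it fails for at most a fraction $\exp(-r^2/(2n))$ of $\{\pm1\}^n$.
\end{proposition}

\begin{proof}
Let $\theta$ be the $r$th largest of the numbers $|d_i|$, and obtain $d'$ by clipping each $d_i$ to $[-\theta,\theta]$. The hypothesis gives $d_0\ge r\theta+\|d-d'\|_1$. A violating sign vector therefore has $d'\cdot\xi>r\theta$, which is impossible if $\theta=0$. Otherwise, Hoeffding's inequality \cite{hoef} bounds the probability of this event by $\exp(-r^2\theta^2/(2\|d'\|_2^2))$, and $\|d'\|_2^2\le n\theta^2$.
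\end{proof}

\begin{theorem}\label{thm:exp}
The following bounds hold for all $\ell$ and $\sigma\in[0,1)$.
\begin{itemize}
\item[(a)] If $1\le\gamma<2$ and $\min\{K,L\}\ge16/(2-\gamma)$, then
\[
N_\gamma(P)\ge\Bigl\lfloor\frac{T}{3L}\Bigr\rfloor\exp\Bigl(\frac{(2-\gamma)^2}{4}\min\{K,L\}-6\Bigr).
\]
\item[(b)] If $1<\gamma<3/2$ and $K\ge30/(3-2\gamma)$, then for every $L$,
\[
N_\gamma(P)\ge\Bigl\lfloor\frac{T}{2L+2K/(\gamma-1)}\Bigr\rfloor\exp\Bigl(\frac{(3-2\gamma)^2}{40(\gamma-1)}K\Bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon=\gamma-1$. We describe a construction on a block of periods, renumbered from $-k-1$ to $2n+k+1$. It uses two intervals, $I_1=[-k,2n+1]_\Z$ and $I_2$, with the following parameters:
\begin{align*}
\text{(a)}\quad&n=\lfloor\min\{K,L\}/2\rfloor-2, && H=\lfloor\varepsilon n\rfloor+4, && k=L, && I_2=[-1,2n+k]_\Z;\\
\text{(b)}\quad&n=\lfloor(H-2)/\varepsilon\rfloor-H, && H=\lfloor(K-2)/4\rfloor, && k=L+4H+1, && I_2=[-k,2n+k]_\Z.
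\end{align*}
Let $r=n-H$. In (a), we have $n\ge\min\{K,L\}/2-3$ and $r\ge(2-\gamma)n-4\ge1$. In (b), we have $H\ge K/5$ and $(1-2\varepsilon)H\ge6$, so $r\ge(1-2\varepsilon)H/(2\varepsilon)$, while $n\le H/\varepsilon$. In both cases $r^2/(2n)$ is at least the stated exponent, and the block length $2n+2k+3$ is at most the stated denominator.

\emph{Feasible points.} Let $\xi\in\{0,\pm1\}^n$ have exactly $r$ nonzero entries. We define outputs $q^1$ on $I_1$ and $q^2$ on $I_2$. Start from $q^1_0=2H+1$, with $q^2_0=1$ in (a) and $q^2_0=2H+1$ in (b). Between periods $2i-2$ and $2i$, the outputs move as follows.
\begin{itemize}
\item If $\xi_i\ne0$, both move by $\xi_i$ and then by $-\xi_i$.
\item If $\xi_i=0$, then $q^1$ falls by one twice and $q^2$ rises by one twice.
\end{itemize}
The second rule applies $H$ times, so $q^1_{2n}=1$ and $q^2_{2n}=q^2_0+2H$. Moving away from $[0,2n]$ in either direction, both outputs fall at rate one until they reach zero.

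All values lie in $[0,2H+2]$ in (a) and in $[0,4H+2]$ in (b), hence in $[0,K]$. Each output vanishes at the ends of its interval. Thus $q^1\in X_{I_1}$ and $q^2\in X_{I_2}$. Their sum is
\[
p^\xi=\bar p+2\sum_{i=1}^n\xi_i\mathbf 1_{2i-1},
\]
where $\mathbf 1_t$ is a unit vector, and $\bar p$ is independent of $\xi$ and constant on $[0,2n]_\Z$. So $\zeta^\xi:=(p^\xi,e_{I_1}+e_{I_2})$ lies in $\mathcal C$.

\emph{Witnesses.} Now define $\zeta^\xi$ by the same formula for $\xi\in\{\pm1\}^n$, and suppose that it is not a witness. Every interval in a conic decomposition of $e_{I_1}+e_{I_2}$ begins at one of its start-ups and ends just before one of its shut-downs. In (a), the interval $[-1,2n+1]_\Z$ is not admissible, because $2n+3<L$. In both cases, therefore, the only decomposition uses $I_1$ and $I_2$ with weight one each. Hence $p^\xi=q^1+q^2$ for some new outputs $q^1\in\gamma X_{I_1}$ and $q^2\in\gamma X_{I_2}$.

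Let $\delta=q^2-q^1$. In a transition where $p^\xi$ changes by $\pm2$, each output changes in that direction by an amount in $[2-\gamma,\gamma]$. So $\delta$ changes by at most $2\varepsilon$. Also $q^1_{2n}\le\gamma(1+\sigma)<2\gamma$, and in (a) likewise $q^2_0<2\gamma$.

In (a), we have $p^\xi_0=p^\xi_{2n}=2H+2$. This gives
\[
4H-12<\delta_{2n}-\delta_0\le4\varepsilon n,
\]
which contradicts the choice of $H$. In (b), both outputs vanish in period $-2H-1$. The sum $p^\xi$ changes by $\pm2$ in each of the next $2n+2H+1$ transitions and ends at $4H+2$. This gives
\[
4H-4<\delta_{2n}\le4\varepsilon(n+H)+2\varepsilon<4H-7,
\]
again a contradiction. So all $2^n$ points are witnesses. By Proposition~\ref{prop:signs}, a homogeneous valid inequality removes at most a fraction $\exp(-r^2/(2n))$ of them.

\emph{Disjoint copies.} Place as many disjoint copies of the block as fit in the horizon. Fix one copy, and let $\mathcal H$ consist of the intervals $I_1,I_2$ of all the others. The end periods of each block are offline. Hence adding a point of $\mathcal C_{\mathcal H}$ to one of our witnesses in the fixed copy again gives a witness.

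Proposition~\ref{prop:witness} now yields at least $\exp(r^2/(2n))$ inequalities that remove witnesses of this copy and are tight on $\mathcal C_{\mathcal H}$. The vectors in $\{0,\pm1\}^n$ with exactly $r$ nonzero entries affinely span $\R^n$. So these inequalities are also tight at the witnesses of all other copies. Different copies thus contribute different inequalities.
\end{proof}

\begin{remark}
For $\gamma=1$, construction (b) works with $H=1$ and any $n\ge2$, since then $2<\delta_{2n}\le0$. Hence $\conv(P)$ has at least $e^{T/4-O(L)}$ facets for every $K\ge6$.
\end{remark}

Next we assume $L\ge6K+1$. Taking $u_j=v_j=0$ outside $[2,T]_\Z$, define for $0<r\le K$ the linear function
\[
G_t(r)=ry_t-\sum_{j\ge0}(r-\sigma-j)^+(u_{t-j}+v_{t+j+1}).
\]
The following are upper-bound and ramping inequalities of the kind studied in \cite{dkra,pg16}.

\begin{proposition}\label{prop:G}
If $L\ge6K+1$, then $G_t(r)$ has the value $\min\{r,w_I(t)\}$ at each $e_I$, and the inequalities
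\begin{equation}\label{eq:G}
p_t\le G_t(K),\qquad p_t-p_s\le G_t(|t-s|)\quad(s,t\in[1,T]_\Z,\ 0<|t-s|<K)
\end{equation}
are valid for $P$.
\end{proposition}

\begin{proof}
An admissible interval with both a start-up and a shut-down has more than $2K+1$ periods. At $e_I$, the sum in $G_t(r)$ therefore vanishes if $t\notin I$, and has at most one nonzero term if $t\in I$. This gives the stated value. Every $q\in X_I$ has $q_t\le w_I(t)$ and $q_t-q_s\le\min\{|t-s|,w_I(t)\}$. Validity follows by summing over online intervals.
\end{proof}

\begin{theorem}\label{thm:two}
If $L\ge6K+1$, then \eqref{eq:G} is a $2$-approximation of $P$, so $N_2(P)\le(2K+1)T$. If also $T\ge3L$, then $N_\gamma(P)\ge e^{\Omega(K)}$ as $K\to\infty$ for every fixed $\gamma<2$.
\end{theorem}

\begin{proof}
The second statement follows from Theorem~\ref{thm:exp}(a). For the first, let $p\ge0$ and $(y,u)\in Y$ satisfy \eqref{eq:G}, and take $\lambda$ from Proposition~\ref{prop:lifo}. With the convention $p_{-\infty}=0$, we have
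\begin{equation}\label{eq:pair}
p_t-p_s\le\sum_I\lambda_I\min\{|t-s|,w_I(t)\}\qquad\text{for all periods $t$ and all }s\in[1,T]_\Z\cup\{-\infty\}.
\end{equation}
In this proof, $a$ and $b$ denote the real endpoints of $\hat I$, so $b-a\ge6K$. Define
\[
g_I(S)=\min_Z\bigl\{|(S\cap\hat I)\triangle Z|+K\nu(Z)\bigr\}.
\]
Here $Z$ ranges over finite unions of subintervals of $\hat I$ with disjoint closures, and $\nu(Z)$ counts their right endpoints other than $b$. The minimum is attained, because each endpoint can be moved to $a$, $b$, a peak, or a valley of $S$ without increasing the cost.

The number $g_I(S)$ is at most the minimum in \eqref{eq:cut}. Indeed, take a set $Z$ there and intersect it with $\hat I$. If it has peaks $t\in\hat I$ with $w_I(t)=t-a$, delete $(a,t)$ for the last of them. If it has peaks $t\in\hat I$ with $w_I(t)=b-t$, add $(t,b)$ for the first of them. Each change is paid for by the corresponding term $w_I(t)$, and every remaining peak has $w_I(t)=K$.

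By Proposition~\ref{prop:cut}, it now suffices to prove $p(S)\le2\sum_I\lambda_Ig_I(S)$ for all $S$. Let $S$ be a counterexample with the fewest peaks and valleys. It has a peak, since $p\ge0$. Let $\phi$ be a continuous function with slope $1$ on $S$ and slope $-1$ elsewhere. Put
\[
U(s,t)=|(s,t)\cap S|,\qquad D(s,t)=|(s,t)\setminus S|,
\]
both of which are zero if $s\ge t$. Reversing time while complementing $S$ and $Z$ preserves peaks, valleys, $g_I$, and \eqref{eq:pair}. We use this symmetry freely.

\emph{Step 1: the shape of $S$.} Let $m$ be a valley with a peak to its left. Cut $S$ at $m$ into $S'$ and $S''$. Each part has fewer peaks and valleys than $S$, and $p(S)=p(S')+p(S'')$.

Suppose that every $I$ has an optimal $Z$ containing no left neighborhood of $m$. Cutting $Z$ at $m$ then gives $g_I(S)\ge g_I(S')+g_I(S'')$, which contradicts minimality. So for some $I$, every optimal $Z$ contains such a neighborhood. Take one such $Z$, and let $s$ be the left end of the component containing the neighborhood.

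For $s\le t<m$, deleting $(t,m)$ from $Z$ must strictly increase the cost. The increase is at most $\phi(m)-\phi(t)+K$, and at most $\phi(m)-\phi(s)$ when $t=s$. Thus
\begin{equation}\label{eq:link}
\phi(s)<\phi(m),\qquad \phi<\phi(m)+K\ \text{ on }[s,m].
\end{equation}
This has two consequences.
\begin{itemize}
\item[(i)] Every peak $t$ and valley $m$ satisfy $\phi(t)-\phi(m)<K$. By symmetry it suffices to consider $t<m$, and we choose such a pair with the largest difference. Then $\phi\ge\phi(m)$ on $[t,m]$. So $s<t$ in \eqref{eq:link}, which gives the bound.
\item[(ii)] A valley that precedes all peaks is the unique lowest valley. Indeed, if there is such a valley, no lowest valley can satisfy \eqref{eq:link}. By symmetry, the same holds for a valley that follows all peaks.
\end{itemize}
Let $\alpha$ and $\omega$ be the first and last peaks. By (ii) and symmetry, we may assume that no valley follows $\omega$. Let $s_0$ be the valley before $\alpha$, or $-\infty$ if there is none.

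\emph{Step 2: a random pairing.} Fix a peak $\tau$. Pair each earlier peak with the next valley, each later peak with the previous valley, and $\tau$ with $s_0$. The quantity $\min\{|t-s|,w_I(t)\}$ is at most the length of the part of $\hat I$ between $s$ and $t$. Summing \eqref{eq:pair} over the pairs therefore gives $p(S)\le\sum_I\lambda_IC_I(\tau)$, where
\[
C_I(\tau)=\min\{\tau-s_0,w_I(\tau)\}+|((\alpha,\tau)\cap\hat I)\setminus S|+|(\tau,\omega)\cap\hat I\cap S|.
\]

Draw $\eta$ uniformly from $[-\frac12,\frac12]$, and let $\tau$ maximize $\phi(t)-\eta t$ on $[\alpha,\omega]$. The maximizer is a peak and is almost surely unique. Consider a linear piece of the least concave majorant of $\phi$ on $[\alpha,\omega]$, with slope $\eta_0\in(-1,1)$. For $t$ inside this piece, $f:=\Pr(\tau<t)$ equals $\frac12-\eta_0$ clipped to $[0,1]$. Hence $2f(1+\eta_0)\le1-\eta_0$.

On every initial segment of the piece we have $U-D\le\eta_0(U+D)$, that is, $(1-\eta_0)U\le(1+\eta_0)D$. So $2fU\le D$ on that segment. Summing over pieces, and arguing symmetrically from the right, we obtain
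\begin{equation}\label{eq:tilt}
2\,\E\,U(\tau,t)\le D(\alpha,t)\quad(t\in\R),\qquad 2\,\E\,D(t,\tau)\le U(t,\omega)\quad(t\ge s_0).
\end{equation}
These bounds extend beyond $[\alpha,\omega]$ as stated because $S$ contains $(s_0,\alpha)$ and misses $(\omega,\infty)$.

\emph{Step 3: $\E\,C_I(\tau)\le2g_I(S)$ for every $I$.} This will contradict the choice of $S$. Let $Z$ be optimal for $g_I(S)$. Inside $\hat I$, its right endpoints are peaks of $S$ and its left endpoints are valleys of $S$, since otherwise a small shift lowers the cost.

Suppose that $Z$ has at least two endpoints inside $\hat I$. Complementing $Z$ between two consecutive ones lowers $\nu$ by one and, by (i), adds length less than $K$. This is impossible. So either $Z=(a,t)$ for a peak $t\in\hat I$, or $Z=(m,b)$ for some $m\in[a,b]$. In the latter case, $m$ minimizes $\phi$ on $[a,b]$ and $g_I(S)=U(a,m)+D(m,b)$. We discuss four cases.

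\begin{itemize}
\item[1)] $Z=(a,t)$. Comparison with $Z=\emptyset$ and $Z=\hat I$ gives $\phi(a),\phi(b)\le\phi(t)-K$. By (i), $a<\alpha$ and $b>\omega$. Hence $g_I(S)\ge K+D(\alpha,t)+U(t,\omega)$. On the other hand,
\[
C_I(\tau)\le K+D(\alpha,t)+U(t,\omega)+D(t,\tau)+U(\tau,t),
\]
and \eqref{eq:tilt} gives the claim.

\item[2)] $Z=(m,b)$ with $m\le\alpha$. Then $g_I(S)\ge D(\alpha,b)$. Since $w_I(\tau)\le U(\tau,b)+D(\tau,b)$, we have $C_I(\tau)\le D(\alpha,b)+2U(\tau,b)$. Now apply \eqref{eq:tilt}.

\item[3)] $Z=(m,b)$ with $m\ge\omega$. Put $a'=\max\{a,s_0\}$, so that $g_I(S)\ge U(a',\omega)$. The first term of $C_I(\tau)$ is at most $U(a',\tau)+D(a',\tau)$. Hence $C_I(\tau)\le U(a',\omega)+2D(a',\tau)$, and \eqref{eq:tilt} applies again.

\item[4)] $Z=(m,b)$ with $\alpha<m<\omega$. By (ii), $a>s_0$. Normalize $\phi(m)=0$. By (i), $0\le\phi\le K$ on $[a,b]$, and $2g_I(S)=b-a-\phi(a)-\phi(b)$. Let $\tau'$ be the point of $[a,b]$ nearest to $\tau$. Then
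\[
C_I(\tau)\le K+D(a,\tau')+U(\tau',b)=K+\tfrac12\bigl(b-a+\phi(a)+\phi(b)\bigr)-\phi(\tau').
\]
If $a<\tau<b$, the choice of $\tau$ gives $\phi(\tau)\ge\phi(a)$ when $\eta\ge0$, and $\phi(\tau)\ge\phi(b)$ when $\eta\le0$. So $\phi(\tau')\ge\min\{\phi(a),\phi(b)\}$ always holds. Therefore
\[
C_I(\tau)-2g_I(S)\le K+\tfrac12|\phi(a)-\phi(b)|+\phi(a)+\phi(b)-\tfrac12(b-a)\le3K-\tfrac12(b-a)\le0.
\]
\end{itemize}
This completes the proof.
\end{proof}

\section{Approximate Descriptions of the Ramping-Up (or -Down) Polytope}

In this section, $L$ is arbitrary. We first write the inequalities for $P^U$ in a form that is convenient for counting. They are of the type given in \cite{dkra,pg17}.

Put $\theta_0=L+\sigma$ and $j(\theta)=\lceil\theta-\theta_0\rceil$. For $(y,u)\in Y$ and $\theta>0$, let $\mu_t(\theta)=M_t(\lceil\theta-\sigma\rceil)$, which is nonincreasing in $\theta$. By the definition of $M_t$,
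\[
F_t(r):=\int_0^r\mu_t(\theta)\,d\theta=\sum_I\lambda_I\min\{r,w_I^U(t)\}\qquad(0<r\le K).
\]
Let $A$ be a finite set of nonnegative integers containing $0$. Define $F_t^A(r)$ by the same integral, except that for $\theta>\theta_0$ the integrand is $z_{t-j}$, where $j$ is the largest element of $A$ not exceeding $j(\theta)$. By \eqref{eq:M}, $F_t^A(r)$ is linear in $(y,u)$, and $F_t^A(r)\ge F_t(r)$ on $Y$.

\begin{proposition}\label{prop:F}
For each $A$ and $t$, the inequalities
\begin{equation}\label{eq:F}
p_t\le F_t^A(K),\qquad p_t-p_{t-r}\le F_t^A(r)\quad(r\in\Z,\ 1\le r<\min\{K,t\})
\end{equation}
are valid for $P^U$, and hence for $P$. Conversely, suppose that $p\ge0$ and $(y,u)\in Y$ satisfy \eqref{eq:F} for all $t$ with $F_t$ in place of $F_t^A$. Then $(p,y,u)\in\conv(P^U)$.
\end{proposition}

\begin{proof}
At a point of $P^U$ whose online interval $I$ contains $t$, we have $p_t\le w_I^U(t)=F_t(K)$ and $p_t-p_{t-r}\le\min\{r,w^U_I(t)\}=F_t(r)$. If $t$ is offline, the left sides are nonpositive. This proves validity.

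For the converse, we check the version of \eqref{eq:cut} for $P^U$. Both sides are additive over the maximal blocks of consecutive transitions of $S$, so let $S=(s,t)$ be one block, possibly with $s=-\infty$. If $t=\infty$, then $p(S)\le0$. Otherwise $Z=\emptyset$ costs $t-s$, and a set $Z\subseteq S$ with last peak $t'$ costs at least $w_I^U(t')+t-t'\ge w^U_I(t)$. The right side of \eqref{eq:cut} is thus at least $F_t(\min\{t-s,K\})$. This is at least $p(S)$ by the hypothesis and $p\ge0$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\beta>1$, $\gamma=(\beta-1)/\ln\beta$, $K>\theta_0$, and $n=\lceil\log_\beta(K/\theta_0)\rceil$. Then
\[
N_\gamma(P^U)\le2KT\prod_{i=1}^n(2\theta_0\beta^i).
\]
\end{proposition}

\begin{proof}
Take \eqref{eq:F} for all sets $A=\{0,j_1,\dots,j_n\}$ with $0\le j_i\le\theta_0\beta^i$. The number of inequalities is within the stated bound. By Proposition~\ref{prop:F}, it suffices to find, for given $(y,u)\in Y$, $t$, and $r$, one such set with $F_t^A(r)\le\gamma F_t(r)$. We may assume $r>\theta_0$.

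Draw $\eta$ uniformly from $[0,1)$, and put $\theta_i=\theta_0\beta^{i-\eta}$ for $i\ge1$. Let $j_i$ be the smallest minimizer of $z_{t-j}$ over $0\le j\le j(\theta_i)$. Then $j_i\le\theta_0\beta^i$, and $z_{t-j}$ decreases as $j$ runs through $A$. So for $0\le i\le n$ and $\theta>\theta_i$, the integrand of $F_t^A$ is at most $\mu_t(\theta_i)$. Since $\theta_{n+1}>K$, we get
\[
F_t^A(r)\le F_t(\theta_0)+(\theta_1-\theta_0)\mu_t(\theta_0)+(\beta-1)\sum_{i\ge1:\ \theta_i<r}\theta_i\mu_t(\theta_i).
\]
The second term has expectation $(\gamma-1)\theta_0\mu_t(\theta_0)\le(\gamma-1)F_t(\theta_0)$. The third has expectation $\gamma\int_{\theta_0}^r\mu_t(\theta)\,d\theta$. Hence $\E F_t^A(r)\le\gamma F_t(r)$.
\end{proof}

We now show that no other choice of inequalities does substantially better. We use many short online intervals, which prevent an inequality from using any past period outside a hidden random set. A good inequality must then match a large part of that set exactly.

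\begin{proposition}\label{prop:lower}
Let $\sigma>0$, $\gamma\ge1$, $\beta>1$, $\rho>1$, and $0<\delta<1$. Let $\theta_*\in[\theta_0,K)$ satisfy $(1-1/\rho)\theta-1\ge\theta^{1-\delta}$ for all $\theta\ge\theta_*$. Put $\kappa=\beta\ln\beta-\beta+1>0$ and $\Delta_*=(\ln^2K-\ln^2\theta_*)/2$. Then, for $\mathcal P\in\{P,P^U\}$,
\[
N_\gamma(\mathcal P)\ge(T-K-3)\exp\Bigl((1-\delta)\Bigl(\frac{\beta-\gamma\rho^2}{\kappa}\Delta_*-\ln K\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
Fix a $\gamma$-approximation and a period $t\ge K+3$. We show that the exponential factor is a lower bound on the number of its inequalities whose only output variable is $p_t$. Summing over $t$ then proves the proposition.

\emph{The hidden set.} Call the numbers $\theta_0+j-1$, for integers $j\ge1$, \emph{levels}. Call the intervals $[\theta_*\rho^i,\theta_*\rho^{i+1})$ contained in $[\theta_*,K)$ \emph{cells}. A cell containing $\theta$ has at least $\theta^{1-\delta}$ levels. Form $R$ by choosing one level from each cell, uniformly and independently. For every fixed set $J$ of levels,
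\begin{equation}\label{eq:prob}
\Pr(J\subseteq R)\le\exp\Bigl(-(1-\delta)\sum_{\theta\in J}\ln\theta\Bigr).
\end{equation}
Given $R$, let $A=\{0\}\cup\{j:\theta_0+j-1\in R\}$. Let $\mathcal H$ consist of the admissible intervals that contain neither $t$ nor any window $[t-j-L,t-j]_\Z$ with $j\in A$. By \eqref{eq:M}, both $p_t$ and $F_t^A(K)$ vanish on $\mathcal C_{\mathcal H}$.

\emph{The witness.} For $0\le j\le j(K)$, let $B_j=[t-j-L,T]_\Z$. Each $B_j$ starts after period $1$. For $\theta\in[\theta_*,K]$, write $e(\theta)$ for the vector $e_{B_{j(\theta)}}$. At $e(\theta)$, the value of $F_t^A(K)$ is the smallest element of $R\cup\{K\}$ that is at least $\theta$. This is less than $\rho^2\theta$. Define $\zeta=(p,y,u)$ by
\[
p=\gamma\rho^2\Delta_*\mathbf 1_t,\qquad (y,u)=\int_{\theta_*}^Ke(\theta)\frac{\ln\theta}{\theta^2}\,d\theta.
\]
At $\zeta$ we have $F_t^A(K)<\rho^2\Delta_*=p_t/\gamma$. Since \eqref{eq:F} is valid on $\mathcal C$, the point $\zeta+\zeta'$ is a witness for every $\zeta'\in\mathcal C_{\mathcal H}$. Proposition~\ref{prop:witness} gives an inequality $c\cdot p\le h(y,u)$ of the system that is violated by $\zeta$ and tight on $\mathcal C_{\mathcal H}$.

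Every period $s\ne t$ lies in some $I\in\mathcal H$. For $s<t$, take an interval of $L$ periods inside $[1,t-1]_\Z$. For $s>t$, take $[t+1,T]_\Z$. Both $(0,e_I)$ and $(\sigma\mathbf 1_s,e_I)$ lie in $\mathcal C_{\mathcal H}$, so $c_s=0$. Validity gives $h(e_I)\ge0$ for all admissible $I$, so the violation forces $c_t>0$. We scale to $c_t=1$.

Put $\Psi(\theta)=h(e(\theta))$. An output of $\theta$ in period $t$ is feasible on $B_{j(\theta)}$. Validity and the violation therefore give
\begin{equation}\label{eq:Psi}
\Psi(\theta)\ge\theta,\qquad\int_{\theta_*}^K\Psi(\theta)\frac{\ln\theta}{\theta^2}\,d\theta<\gamma\rho^2\Delta_*.
\end{equation}

\emph{The jumps of $\Psi$ lie in $R$.} Let $J$ be the set of levels $\theta_0+j-1\in[\theta_*,K)$ with $h(e_{B_j})\ne h(e_{B_{j-1}})$. These are the jumps of the left-continuous step function $\Psi$, and they are determined by the inequality alone. We have
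\[
e_{B_j}-e_{B_{j-1}}=e_{[t-j-L,\,t-j]_\Z}-e_{[t-j-L+1,\,t-j]_\Z}.
\]
If $j\notin A$, both intervals on the right belong to $\mathcal H$, so $h$ vanishes at both vectors. Hence $J\subseteq R$.

\emph{There are many jumps.} For $\tau\in[\theta_*,K)$, let $k(\tau)$ be the number of elements of $J$ in $[\tau,K)$. They cut $(\tau,K]$ into at most $k(\tau)+1$ pieces $(\theta',\theta'']$. On each piece, $\Psi$ is constant and at least $\theta''$. Thus
\[
\int_{\theta'}^{\theta''}\frac{\Psi(\theta)}{\theta^2}\,d\theta\ge\frac{\theta''}{\theta'}-1\ge\beta\ln\frac{\theta''}{\theta'}-\kappa,
\]
where the last step uses the tangent to the logarithm at $\beta$. Summing over the pieces gives
\[
\int_\tau^K\Bigl(\frac{\Psi(\theta)}{\theta^2}-\frac\beta\theta\Bigr)d\theta\ge-\kappa\,(k(\tau)+1).
\]
Integrate this against $d\tau/\tau$ over $[\theta_*,K)$, and add $\ln\theta_*$ times the case $\tau=\theta_*$. The result is
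\[
\int_{\theta_*}^K\Psi(\theta)\frac{\ln\theta}{\theta^2}\,d\theta-\beta\Delta_*\ge-\kappa\Bigl(\sum_{\theta\in J}\ln\theta+\ln K\Bigr).
\]
With \eqref{eq:Psi}, this yields $\sum_{\theta\in J}\ln\theta\ge(\beta-\gamma\rho^2)\Delta_*/\kappa-\ln K$.

So for every outcome $R$, the system contains an inequality whose only output variable is $p_t$ and whose set $J$ meets this bound and lies in $R$. The union bound and \eqref{eq:prob} give the required number of such inequalities.
\end{proof}

\begin{theorem}\label{thm:quasi}
Suppose that $\sigma>0$ and $T\ge2K$.
\begin{itemize}
\item[(a)] Fix $\gamma>1$, and let $\beta>1$ solve $(\beta-1)/\ln\beta=\gamma$. As $K/L\to\infty$, uniformly in the remaining parameters,
\[
\ln\frac{N_\gamma(P^U)}{T}=(1+o(1))\,\frac{\ln^2K-\ln^2L}{2\ln\beta}.
\]
The same lower bound holds for $N_\gamma(P)$.
\item[(b)] If $P$ or $P^U$ has a $\gamma$-approximation with at most $TK^d$ inequalities, where $d\ge0$, then
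\[
\gamma\ge\frac18\Bigl(\frac{K}{9L}\Bigr)^{1/(8d+8)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\Delta=(\ln^2K-\ln^2L)/2$. Since $\Delta\ge\frac12\ln K\ln(K/L)$, we have $\ln K=o(\Delta)$. Proposition~\ref{prop:upper} gives
\[
\ln\frac{N_\gamma(P^U)}{T}\le\ln(2K)+n\ln(2\theta_0)+\frac{n(n+1)}2\ln\beta\le\frac{\Delta}{\ln\beta}+O_\gamma(\ln K).
\]
For the lower bound, fix $\rho$ and $\delta$ in Proposition~\ref{prop:lower}, and let $\theta_*$ be a sufficiently large constant multiple of $L$. Then $\Delta_*=\Delta-O(\ln K)$, and $T-K-3\ge T/3$ for large $K$. Moreover $\kappa=(\beta-\gamma)\ln\beta$. So the coefficient $(1-\delta)(\beta-\gamma\rho^2)/\kappa$ tends to $1/\ln\beta$ as $\rho\to1$ and $\delta\to0$.

(b) We may assume $K>9L$. Apply Proposition~\ref{prop:lower} with $\rho=2$, $\delta=\frac12$, $\beta=8\gamma$, and $\theta_*=9L$. Here $\kappa\le\beta\ln\beta$, $\Delta_*\ge\frac12\ln K\ln(K/(9L))$, and $T-K-3\ge T/\sqrt K$. Hence
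\[
d\ln K\ge\frac{\ln K\,\ln(K/(9L))}{8\ln(8\gamma)}-\ln K,
\]
which rearranges to the claim.
\end{proof}

\begin{remark}
The hypothesis $\sigma>0$, which is the standing assumption $\Clower<\Vupper$ of \cite{pg17}, cannot be dropped. Let $\sigma=0$ and $L=1$. Summing the inequalities \eqref{eq:F} with $A=\{0\}$ along the successive minima of $z_t,z_{t-1},\dots$ gives $p_t-p_{t-r}\le F_t(r)$ and $p_t\le F_t(K)+K\mu_t(K)\le2F_t(K)$. In that case $N_2(P^U)\le2KT$.
\end{remark}

\section{Conclusions}

The compact descriptions known for small $K$ do not extend to large $K$, even approximately. For two-sided ramping with $L\ge6K+1$ and $T\ge3L$, a factor of $2$ takes $O(KT)$ inequalities, while every smaller fixed factor takes exponentially many in $K$. For one-sided ramping with fixed $L$, $\sigma>0$, and $T\ge2K$, the exponential families can be thinned to $K^{(1/2+o(1))\log_\beta K}$ inequalities per period at factor $\gamma$, and no system in the original variables improves this exponent. For $L<6K+1$ we have proved only lower bounds on $N_\gamma(P)$, and we have not determined the factor at which exponential growth ends.

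\end{document}
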